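# The Exact Worst-Case Price of Stopping a Deceptive Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor can stop deceptive agents by eliminating them, but it risks eliminating honest agents who behave unusually by chance. We determine this trade-off exactly, in the worst case over systems. An intruder adaptively corrupts up to $c$ agents to complete a task that has probability at most $\varepsilon$ under the reference policies. The supervisor knows $c$, the task, and the reference dynamics, and it sees transitions one at a time. It may cancel a transition by replacing the proposing agent with a new, corruptible agent. It fails if the task is completed or if it eliminates more than $b$ honest agents. We prove that the minimax failure probability is $\Pr(N>b)$, where $N$ is the Poisson variable satisfying $\Pr(N>b+c)=\varepsilon$. An explicit deterministic rule guarantees this value for any number of agents, any horizon, and any coordination within the team. On a random walk with vanishing step size, no rule does better, even with private randomness. We also give guarantees for supervisors who cannot cancel transitions, including a sharp worst-case threshold for repeated missions.

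## 1 Introduction

Randomness gives cover to agents who disobey their instructions. A drone that drifts off course may be compromised, or it may have met bad weather. A supervisor who removes every suspicious agent loses many honest ones, and a supervisor who waits for proof may act too late. Teams make this choice harder, since they can divide an attack into parts that each look like chance.

Probine, Karabag, and Topcu [1] study this conflict from the team's side. Their shotgun approach spreads a deviation over independent agents. They then fix an elimination procedure, whose budget limits the expected utility of the honest agents removed, and show that decoys can exhaust this budget. That procedure acts once and needs the deceptive policies as input. It remains unclear how much of the team's advantage survives against the best supervisor. We therefore ask how many honest agents a supervisor must be willing to lose in order to stop a team, whatever the team does.

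We consider a supervisor who knows the task, the reference dynamics, and a bound $c$ on the team size. Agents propose transitions one at a time. The supervisor may cancel a proposal by eliminating and replacing its author. An intruder corrupts agents, including replacements, at times of its choice. It coordinates them freely but cannot foresee the random draws of honest agents. The supervisor fails if the task is completed or if it eliminates more than $b$ honest agents.

We solve this game in the worst case over all systems whose task has reference probability at most $\varepsilon$. Its value is

$$
\Pr\big(\mathrm{Poisson}(\lambda)>b\big),\qquad\text{where}\qquad \Pr\big(\mathrm{Poisson}(\lambda)>b+c\big)=\varepsilon. \tag{1}
$$

Thus, under optimal supervision, the hardest task behaves as if it required $b+c+1$ independent accidents, of which each corrupted agent supplies one. The formula holds for all $b$, $c$, and $\varepsilon$. It involves neither the number of agents nor the horizon, and it accounts for communication, decoys, and attempts to frame honest agents.

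For the upper bound, we give a rule that represents the current probability of the task as the tail of a Poisson variable plus one Bernoulli variable per agent. For the lower bound, we give an intruder who sacrifices its agents one after another on a random walk.

The rule also applies without cancellation, for example over repeated missions. Suppose that each mission has reference probability at most $\varepsilon_0$, and fix $b$ and a rate $\nu\in(\varepsilon_0,1)$. In the worst case, as $c\to\infty$, a team can sustain this completion rate for $(1+o(1))\,c\log c/\mathrm{kl}(\nu\|\varepsilon_0)$ missions and no longer. A team that uses independent policies attains this limit.

### 1.1 Related Work

We discuss deception under supervision, the detection of deviations, and the origins of our techniques.

**Deception Under Supervision.** Karabag, Ornik, and Topcu [2] synthesize deceptive policies for one agent by minimizing Kullback-Leibler (KL) divergence, and [1] extends this approach to teams with a disjunctive reachability task. Recent work bounds the damage caused by stealthy insiders with a monitor based on the honest cost-to-go [3]. These works constrain a measure of detectability. We instead optimize over elimination rules and bound the probability of failure itself.

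**Detecting and Identifying Deviations.** The closest general theorem is due to Alon, Gunby, He, Shmaya, and Solan [4]. If one of $n$ players deviates and an event of reference probability below $\varepsilon$ occurs, an observer can name the deviator with error at most $2\sqrt{(n-1)\varepsilon}$. Their proof is nonconstructive, and their observer acts after the event. Our supervisor must prevent the event and must keep acting after it catches the first agent. Sequential tests for strategic deviations appear in [5]. Huang, Pettie, and Zhu [6] blacklist colluding players in a specific coin-flipping protocol. We know of no earlier exact value for prevention in general systems.

**Origins of the Techniques.** Tracking the conditional probability of an outcome is standard in collective coin flipping [7]. Scores that are floored at zero go back to Page [8], and binomial tails serve as potentials in online learning [9]. With a single role, our potential reduces to a martingale of the type introduced by Azéma and Yor [10]. The deceptive policy in our lower bound is a Doob $h$-transform. The main new steps are Lemmas 1 and 2.

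## 2 Preliminaries

Logarithms are natural, and $\mathrm{kl}(\nu\|\varepsilon_0)$ is the KL divergence between Bernoulli distributions with means $\nu$ and $\varepsilon_0$.

**Poisson Tails.** Let $p_l(\lambda)=e^{-\lambda}\lambda^l/l!$ and $G_l(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge l)$. Then $G_0=1$, and $G_l'=p_{l-1}$ for $l\ge1$. For integers $j\ge0$ and $k\ge1$, define

$$
\Psi_{j,k}=G_k\circ G_{j+k}^{-1}.
$$

This function extends continuously to $[0,1]$, with $\Psi_{j,k}(0)=0$ and $\Psi_{j,k}(1)=1$. Its derivative at $G_{j+k}(\lambda)$ is $p_{k-1}(\lambda)/p_{j+k-1}(\lambda)$, which is proportional to $\lambda^{-j}$. Hence, it is increasing and concave. We also set $\Psi_{j,0}=1$.

**Standard Inequalities.** We use three facts.

- **(P1)** A sum of independent Poisson and Bernoulli variables has a log-concave mass function whose support is an interval of integers.
- **(P2)** If $w$ is the mass function of a sum of $q$ independent Bernoulli variables with positive means, then $(q-j)w_j^2\ge(q-j+1)w_{j-1}w_{j+1}$ for $0\le j<q$. This follows from Newton's inequalities [11].
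- **(P3)** A nonnegative supermartingale that starts at $h$ reaches $1$ with probability at most $h$ [12].

## 3 Problem Formulation

A *system* has finitely many roles, each held by an agent. A history $\xi$ is a finite sequence of transitions. Unless the run has ended, $\xi$ determines the role that moves next and a *reference distribution* on a finite set of transitions. The *task* is a set of histories that is closed under extension. We write $P(\xi)$ for the probability of eventually completing the task from $\xi$ under the reference distributions. The task's *reference probability* is the initial value of $P$.

The Markov decision processes (MDPs) of [1] give a system if we poll the agents in turn within each time step. If $\rho_i(s_i)$ is the probability that agent $i$ reaches its target from $s_i$ under its reference policy, then $P=1-\prod_i(1-\rho_i(s_i))$. We also allow coupled dynamics and other tasks.

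Each step proceeds as follows.

1. The intruder may corrupt current agents, up to a total of $c$ over the run. An agent is *honest* until it is corrupted.
2. The agent whose turn it is proposes a transition. An honest agent makes a fresh draw from the reference distribution. The intruder chooses the proposal of a corrupted agent.
3. The supervisor either accepts the proposal or eliminates the agent. Elimination cancels the proposal, and a new honest agent takes over the role.

The supervisor may also eliminate and replace agents between steps. Proposals and eliminations are public, while corruptions are hidden. The intruder knows the supervisor's rule but not its private randomness.

**Problem 1** (*Minimax Supervision*). Given integers $b,c\ge0$ and $\varepsilon\in(0,1)$, say that the supervisor *fails* if the task is completed or more than $b$ honest agents are eliminated. Find

$$
\mathrm{val}(b,c,\varepsilon)=\sup_{\text{system}}\ \inf_{\text{rule}}\ \sup_{\text{intruder}}\ \Pr(\text{the supervisor fails}),
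$$

where the first supremum is over systems with reference probability at most $\varepsilon$.

As in [1], the budget measures the honest agents that the supervisor sacrifices. Our formulation differs from theirs in that elimination is sequential, agents are replaced, and the budget bounds a realized count. Throughout, we write

$$
k=b+1,\qquad r=b+c+1.
$$

**Running Example.** A drone patrols a corridor with positions $\{0,\Delta,2\Delta,\ldots,1\}$, where $1/\Delta$ is an integer. The only role is the drone's controller, which proposes a step left or right. The reference policy chooses each direction with probability $1/2$. The run ends at either end of the corridor, and the task is to reach position $1$. Thus, $P$ equals the drone's position.

## 4 Synthesis of Elimination Rules

We give a rule that needs only one statistic of the system. A *risk* consists of a number $V\ge0$ at each step and a value $v\ge0$ for each proposal. Both are determined by the supervisor's observations, and they satisfy three conditions.

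- **(R1)** Initially $V\le\varepsilon$, and $V\ge1$ once the task is complete.
- **(R2)** For an honest proposal, the conditional expectation of $v$ is at most $V$.
- **(R3)** The next value of $V$ is at most $v$ if the proposer is kept, and at most $V$ if the proposer is eliminated.

For Problem 1, we take $V=P(\xi)$ and $v=P(\xi')$, where $\xi'$ is the proposed history.

The rule stores a *reserve* $\lambda\ge0$ and a *score* $x_i\in[0,1]$ for every past or present agent. These numbers define an auxiliary sum of independent variables and its tail,

$$
N=\mathrm{Poisson}(\lambda)+\sum_i\mathrm{Bernoulli}(x_i),\qquad F=\Pr(N\ge r).
$$

The rule maintains $F\ge V$. It charges each increase in risk to the proposer's score. It pays for a decrease first from that score and then by a *discharge*, which has two stages.

1. Lower $\lambda$ to $0$ at unit speed.
2. Lower all scores in $(0,1)$ simultaneously according to $dx_i/dt=-(1-x_i)$. Each score stops when it reaches $0$.

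> **Algorithm 1.** Elimination by tail matching
>
> Set $\lambda\gets G_r^{-1}(\varepsilon)$. Every agent, including each replacement, starts with score $0$.
>
> When agent $i$ makes a proposal with value $v$, let $F_0$ and $F_1$ be the values of $F$ with $x_i$ set to $0$ and to $1$.
>
> 1. If $v\le F_0$, keep $i$, set $x_i\gets0$, and discharge until $F$ first equals $v$.
> 2. Otherwise, if $v<F_1$, keep $i$ and set $x_i\gets(v-F_0)/(F_1-F_0)$.
> 3. Otherwise, eliminate $i$ and set $x_i\gets1$.

We run the algorithm only until the supervisor fails. Before then, at most $r-1$ agents have been eliminated, and only these agents have score $1$. A complete discharge would thus bring $F$ continuously to $0$, so case 1 is well defined. Given the risk, each update needs only tail evaluations and a scalar line search, which we assume to be exact.

**Theorem 1.** *For every system equipped with a risk, and every intruder who corrupts at most $c$ agents, Algorithm 1 fails with probability at most $\Psi_{c,b+1}(\varepsilon)$.*

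The proof uses a potential that the supervisor cannot compute. Let $N_{\mathcal H}$ be $N$ without the terms of the corrupted agents, and let

$$
H=\Pr(N_{\mathcal H}\ge k).
$$

This potential starts at $\Psi_{c,k}(\varepsilon)$ and equals $1$ upon failure. The next lemma makes it a supermartingale, regardless of which agents are corrupted.

**Lemma 1.** *Suppose that the proposer $i$ is honest, at most $c$ agents have been corrupted, fewer than $k$ honest agents have been eliminated, and $F_1>F_0$. Let $H_0$ and $H_1$ be the values of $H$ with $x_i$ set to $0$ and to $1$, and let $\sigma=(H_1-H_0)/(F_1-F_0)$. After the update,*

$$
H\le H_0+\sigma(v-F_0).
$$

The difficult case is the discharge. Lowering the score of a corrupted agent reduces $F$ without reducing $H$. The speeds in the second stage ensure that the honest scores compensate, for all possible teams at once. We prove both results in Section 9.1 of the appendix.

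**Running Example (continued).** Let $c=1$ and $b=0$. If the lowest position visited so far is $a$, Algorithm 1 replaces the first controller when it proposes a position of at least $\Psi_{1,1}(a)$. For small $a$, this threshold is approximately $\sqrt{2a}$.

### 4.1 On Irrevocable Transitions

Cancellation serves only to ensure (R3), so other risks cover supervisors who act after a transition takes effect.

**Corollary 1.** *Suppose that the reference probability is at most $\varepsilon$ and that transitions cannot be cancelled.*

*(a) If no available transition raises $P$ by more than $\Delta$, and $\varepsilon+r\Delta<1$, then some rule fails with probability at most $\Psi_{c,b+1}(\varepsilon+r\Delta)$.*

*(b) Suppose instead that the agents follow independent MDPs and that eliminated agents are not replaced. Let the task be complete when, after the supervisor's decision, the surviving agents who have reached their targets form a set in a given upward-closed family. Then some rule fails with probability at most $\Psi_{c,b+1}(\varepsilon)$.*

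*Proof.* For (a), let $e\le r$ count the eliminations so far. Take $V=P(\xi)+(r-e)\Delta$ and $v=P(\xi')+(r-e)\Delta$. An elimination lowers the second term by $\Delta$, which offsets the transition. These values form a risk with $\varepsilon+r\Delta$ in place of $\varepsilon$.

For (b), let $V$ and $v$ be the probabilities, before and after the transition, that the surviving agents would complete the task under their reference policies. Removing the proposer leaves a probability of at most $V$, by independence and upward closure. $\square$

Part (b) follows the convention of [1] that only the remaining agents count toward the task.

## 5 Optimal Deception Under Elimination

We next show that the guarantee of Theorem 1 cannot be improved.

**Theorem 2.** *Fix $b$, $c$, and $\varepsilon$, and start the running example at $\Delta\lfloor\varepsilon/\Delta\rfloor$. For every rule, possibly randomized, some intruder with at most $c$ adaptive corruptions causes failure with probability at least $\Psi_{c,b+1}(\varepsilon)-o(1)$. The error tends to zero with $\Delta$, uniformly over rules.*

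Theorems 1 and 2 solve Problem 1 and prove (1).

**Corollary 2.** *For all integers $b,c\ge0$ and all $\varepsilon\in(0,1)$, we have $\mathrm{val}(b,c,\varepsilon)=\Psi_{c,b+1}(\varepsilon)$.*

By Corollary 1(a), the same value is also exact without cancellation, in the limit of small steps.

The intruder in Theorem 2 repeatedly chooses between two options. It may *wait* until the drone falls one step below its current position or the honest controller is eliminated. Alternatively, it may *push*, by corrupting the controller and imitating an honest walk conditioned to reach $1$ before that lower position. A lenient rule lets the push go far. A strict rule also eliminates honest controllers, because they produce the same paths. The next lemma shows that no mixture of strict and lenient behavior escapes both outcomes.

**Lemma 2.** *Let $j,k\ge1$, and write $f=\Psi_{j,k}$, $\varphi=\Psi_{j-1,k}$, and $g=\Psi_{j,k-1}$. For every $a\in(0,1)$, there is $\kappa>0$ such that*

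$$
g(y)-f(a)\ \ge\ (y-a)\Big(f'(a)-\kappa\big(\varphi(y)-f(a)\big)\Big)\qquad\text{for all }y\in[a,1].
$$

Here, $\varphi(y)$ and $g(y)$ represent the intruder's prospects after the elimination, at position $y$, of a corrupted and an honest controller, respectively. We give the proofs in Section 9.2.

## 6 Repeated Missions

As in [1], the supervisor may observe the same agents over many rounds. Consider $m$ consecutive missions. Each mission is a finite-horizon system on the same roles, with reference probability at most $\varepsilon_0$. Transitions cannot be cancelled, eliminated agents are replaced, and the bounds $b$ and $c$ apply to all missions together.

**Theorem 3.** *Suppose that $\Pr(\mathrm{Binomial}(m,\varepsilon_0)\ge s)\le\varepsilon$ for an integer $s$. Some rule ensures, with probability at least $1-\Psi_{c,b+1}(\varepsilon)$, that at most $b$ honest agents are eliminated and fewer than $s+b+c$ missions are completed.*

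*Moreover, fix $b$, $\tau>0$, and $0<\varepsilon_0<\nu<1$. Let $m=\lfloor\tau c\log c\rfloor$ with $c\to\infty$, and let the task be to complete at least $\nu m$ missions.*

*(a) If $\tau\,\mathrm{kl}(\nu\|\varepsilon_0)>1$, then for all such missions, some rule fails with probability $o(1)$ against every intruder.*

*(b) If $\tau\,\mathrm{kl}(\nu\|\varepsilon_0)<1$, then there are missions with disjunctive reachability tasks for which every rule fails with probability $1-o(1)$ against some team. This team is chosen in advance, and its members use independent policies.*

In the worst case, each corrupted agent is therefore worth $(1+o(1))\log c$ in KL divergence, however many agents the supervisor watches. A shotgun team attains this amount, so decoys and communication do not raise the worst-case threshold to first order. We give the proof in Section 9.3.

## 7 Numerical Results

Table 1 evaluates (1). It shows that a small tolerance for mistakes is very valuable against larger teams.

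| | $c=1$ | $c=2$ | $c=5$ |
|---|---|---|---|
| $b=0$ | $1.3\times10^{-3}$ | $2.2\times10^{-5}$ | $2.4\times10^{-11}$ |
| $b=1$ | $5.7\times10^{-3}$ | $5.0\times10^{-4}$ | $1.0\times10^{-7}$ |
| $b=4$ | $1.6\times10^{-2}$ | $4.2\times10^{-3}$ | $4.1\times10^{-5}$ |

**Table 1.** The reference probability $\varepsilon$ at which $\mathrm{val}(b,c,\varepsilon)=0.05$, to two significant digits.

Two limits help to interpret the formula. For fixed $b$ and $c$, the estimate $G_l(\lambda)\sim\lambda^l/l!$ gives

$$
\mathrm{val}(b,c,\varepsilon)\sim\frac{(r!\,\varepsilon)^{k/r}}{k!}\qquad\text{as }\varepsilon\to0.
$$

For fixed $\varepsilon$, with $b\to\infty$ and $c/\sqrt b\to t$, the central limit theorem gives

$$
\mathrm{val}(b,c,\varepsilon)\to\Phi\big(\Phi^{-1}(\varepsilon)+t\big),
$$

where $\Phi$ is the standard normal distribution function. Hence, in the worst case, holding a large team to a fixed failure probability in $(\varepsilon,1)$ takes a budget of order $c^2$.

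## 8 Conclusion

We determined the worst-case probability that a deceptive team defeats a supervisor with a limited tolerance for eliminating honest agents. The value is a Poisson tail, and a deterministic rule with one score per agent attains it.

A particular system may admit a better rule. The exact lower bound also uses adaptive corruption of replacements, and we have not determined the exact value for teams chosen in advance. Other open directions include partial observations and uncertain reference dynamics.

## 9 Appendix

### 9.1 Guarantee of the Elimination Rule

*Proof of Lemma 1.* Both $F$ and $H$ are affine in $x_i$, so case 2 of Algorithm 1 gives equality. In case 3, we have $H=H_1$, $v\ge F_1$, and $\sigma\ge0$, which proves the claim. It remains to treat a discharge with $v<F_0$.

Along the discharge, let $u_j=\Pr(N=j)$ and $w_j=\Pr(N_{\mathcal H}=j)$. At its start, $x_i=0$, so $u_{r-1}=F_1-F_0$ and $w_{k-1}=H_1-H_0$. The ratio $w_{k-1}/u_{r-1}$ thus starts at $\sigma$. We show that it never decreases.

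Before the discharge ends, $F>0$. Since $N\le N_{\mathcal H}+c$, we also have $H\ge F>0$. The supports of $N$ and $N_{\mathcal H}$ begin at or below $r-1$ and $k-1$, respectively. By (P1), both $u_{r-1}$ and $w_{k-1}$ are positive.

Split the discharge into finitely many intervals on which the stage and the set of positive scores are constant. On one interval, suppose that $q$ honest agents and $d\le c$ corrupted agents have positive scores. Set $\alpha_j=1$ in the first stage and $\alpha_j=q-j$ in the second.

Let a prime denote the derivative in *reverse* time. In reverse, the first stage adds Poisson arrivals at unit rate. In the second stage, every positive score satisfies $x'=1-x$, so its Bernoulli variable switches from $0$ to $1$ at unit rate. Therefore,

$$
w_j'=\alpha_{j-1}w_{j-1}-\alpha_jw_j,\qquad u_j'=\alpha_{j-1-d}u_{j-1}-\alpha_{j-d}u_j. \tag{2}
$$

Summing over the tails gives

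$$
H'=\alpha_{k-1}w_{k-1},\qquad F'=\alpha_{r-1-d}u_{r-1}. \tag{3}
$$

We have $r-d\ge k$. In the second stage, $F>0$ also implies $q+d\ge r$. Hence, in both stages,

$$
\alpha_{k-1}\ge\alpha_{r-1-d}>0. \tag{4}
$$

Let $\theta=\alpha_{k-2}w_{k-2}/w_{k-1}$, with $w_{-1}=0$. The ratio $\alpha_jw_j/w_{j+1}$ is nondecreasing in $j$ wherever its denominator is positive. This follows from (P1) in the first stage and from (P2) in the second. Thus, for $0\le l\le d$ with $w_{r-1-l}>0$,

$$
\theta\le\alpha_{r-2-d}\frac{w_{r-2-d}}{w_{r-1-d}}\le\alpha_{r-2-d}\frac{w_{r-2-l}}{w_{r-1-l}},
$$

where the second inequality uses (P1). It follows that $\theta w_{r-1-l}\le\alpha_{r-2-d}w_{r-2-l}$, and this inequality is trivial when $w_{r-1-l}=0$.

The variable $N-N_{\mathcal H}$ is independent of $N_{\mathcal H}$ and takes values $l\in\{0,\ldots,d\}$. Averaging over it gives $\theta u_{r-1}\le\alpha_{r-2-d}u_{r-2}$. By (2) and (4),

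$$
(\log u_{r-1})'=\alpha_{r-2-d}\frac{u_{r-2}}{u_{r-1}}-\alpha_{r-1-d}\ \ge\ \theta-\alpha_{k-1}=(\log w_{k-1})'.
$$

The ratio $w_{k-1}/u_{r-1}$ is thus nondecreasing in forward time on each interval. It is continuous, so it stays at least $\sigma$. Equations (3) and (4) now give $H'\ge\sigma F'$. Integrating over the discharge yields $H_0-H\ge\sigma(F_0-v)$. $\square$

*Proof of Theorem 1.* Stop the process at failure. Initially, $V\le\varepsilon=F$. Keeping an agent sets $F=v$, and eliminating an agent does not decrease $F$. By (R3), $V\le F$ throughout. We also have $F\le H$, since $N\le N_{\mathcal H}+c$.

If the task is complete, then $1\le V\le H$. If $k$ honest agents have been eliminated, then $N_{\mathcal H}\ge k$ surely. Failure therefore implies $H=1$.

We next check that $H$ is a supermartingale. A corruption removes a term from $N_{\mathcal H}$. A corrupted agent's proposal can only lower the reserve and the honest scores. Neither event increases $H$, and a replacement with score $0$ leaves $H$ unchanged.

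Now consider an honest proposal. If $F_1>F_0$, then Lemma 1 and (R2) bound the conditional expectation of the new potential by

$$
H_0+\sigma(V-F_0)\le H_0+\sigma(F-F_0)=H,
$$

where $V$, $F$, and $H$ are the values before the proposal.

If $F_1=F_0$, then $\Pr(N=r-1)=0$ when $x_i=0$. The support of $N$ is an interval that begins at or below $r-1$, so it lies below $r-1$. Hence, $F_0=F_1=0$, which gives $V=0$ and $v=0$ almost surely. The update then only sets $x_i$ to $0$, and $H$ does not increase.

Initially, $H=G_k(G_r^{-1}(\varepsilon))=\Psi_{c,k}(\varepsilon)$. Fact (P3) completes the proof. $\square$

### 9.2 Optimality of the Elimination Rule

*Proof of Lemma 2.* In this proof, $r=j+k$. By continuity, we may assume $y<1$. Write $a=G_r(\lambda)$ and $y=G_{r-1}(\mu)$, so that

$$
f(a)=G_k(\lambda),\qquad \varphi(y)=G_k(\mu),\qquad g(y)=G_{k-1}(\mu).
$$

Let $\rho=\mu/\lambda$ and $E(s)=e^{-\lambda(s-1)}$. All integrals are oriented, since $\rho$ may be below $1$. For $l\in\{k,r\}$, define

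$$
X_l=\frac{G_{l-1}(\mu)-G_l(\lambda)}{p_{l-1}(\lambda)}.
$$

The formula for the derivative of a Poisson tail, followed by integration by parts, gives

$$
X_l=1+(l-1)\int_1^\rho s^{l-2}E(s)\,ds=\rho^{l-1}E(\rho)+\lambda\int_1^\rho s^{l-1}E(s)\,ds. \tag{5}
$$

Similarly,

$$
I:=\int_1^\rho s^{k-1}E(s)\,ds=\frac{\varphi(y)-f(a)}{\lambda p_{k-1}(\lambda)}.
$$

Note that $X_r\ge0$, because $y\ge a$.

Define

$$
Z(s)=s^{r-1}E(s)+(r-1)\int_s^\rho t^{r-2}E(t)\,dt.
$$

Then $Z(1)=X_r$, $Z(\rho)=\rho^{r-1}E(\rho)$, and $Z'(s)=-\lambda s^{r-1}E(s)$. Integration by parts and (5) give

$$
j\int_1^\rho s^{-j-1}Z(s)\,ds=X_r-\rho^{k-1}E(\rho)-\lambda I=X_r-X_k. \tag{6}
$$

Substituting $t=su$ in the definition of $Z$ gives

$$
\frac{Z(s)}{s^{r-1}E(s)}=1+(r-1)\int_1^{\rho/s}u^{r-2}e^{-\lambda s(u-1)}\,du.
$$

Let $s$ lie between $1$ and $\rho$, and compare this integral with its value at $s=1$. Its interval is contained in the interval between $1$ and $\rho$. Its integrand is no larger, because $(s-1)(u-1)\ge0$. The left side is therefore at most $X_r$ if $\rho\ge1$, and at least $X_r$ if $\rho\le1$. In both cases, the orientation of the integral in (6) gives

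$$
X_r-X_k\le jX_r\int_1^\rho s^{k-2}E(s)\,ds\le jX_rI.
$$

The last step uses $X_r\ge0$ and $\int_1^\rho(s-1)s^{k-2}E(s)\,ds\ge0$.

Thus, $X_k\ge X_r(1-jI)$. Multiplying by $p_{k-1}(\lambda)$ and using $f'(a)=p_{k-1}(\lambda)/p_{r-1}(\lambda)$ proves the lemma with $\kappa=j/(\lambda p_{r-1}(\lambda))$. $\square$

*Proof of Theorem 2.* We now let $j,k\ge0$ vary. Start the drone at position $a$ with an honest controller. Give the intruder $j$ corruptions, and let failure mean reaching $1$ or eliminating $k$ honest controllers. Let $W_{j,k}(a)$ be the infimum over randomized rules of the supremum over intruders of the failure probability.

We prove by induction on $j+k$ that

$$
W_{j,k}(a)\ge\Psi_{j,k}(a)-o(1)\quad\text{as }\Delta\to0,\text{ uniformly in }a. \tag{7}
$$

Conditioned on a public history, the remainder of a randomized rule is again a randomized rule. We may therefore use $W$ as a lower bound on continuation values whenever the controller is honest and no proposal is pending.

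*Base cases.* If $k=0$, then $W_{j,0}=1$. Let $j=0$ and $k\ge1$. The position plus $\Delta$ times the number of eliminations is a submartingale. Stop it at absorption or at the $k$th elimination, one of which occurs almost surely. It is bounded, and its final value is at most $\mathbf 1\{\text{failure}\}+k\Delta$. Hence, $W_{0,k}(a)\ge a-k\Delta=\Psi_{0,k}(a)-k\Delta$.

*Inductive step.* Let $j,k\ge1$, and take $f$, $\varphi$, and $g$ from Lemma 2. By induction and uniform continuity, there is a nonnegative $\eta=o(1)$ such that

$$
W_{j-1,k}(y')\ge\varphi(y)-\eta,\qquad W_{j,k-1}(y')\ge g(y)-\eta\qquad\text{whenever }|y-y'|\le\Delta. \tag{8}
$$

Set $\eta'=\eta+f(\Delta)$. We show that $W_{j,k}\ge f-\eta'$ by a second induction, on the position. The claim is trivial at $0$, $\Delta$, and $1$. Assume it at $a>0$, start the drone at $a+\Delta<1$, and fix a rule.

First consider an honest controller. Stop when it is eliminated or when it proposes $a$ or $1$. Let $Y$ be its last proposed position, with $Y=a+\Delta$ if it made no proposal. Its proposals form a stopped simple random walk, so $\mathbb E[Y-a]=\Delta$. The drone's actual position is within $\Delta$ of $Y$. Define

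$$
A=\mathbb E\big[(Y-a)\varphi(Y)\big]/\Delta.
$$

*Case 1: $A\ge f(a)$.* The intruder pushes. It corrupts the controller, which at position $y$ proposes $y\pm\Delta$ with probability $(y\pm\Delta-a)/(2(y-a))$. The likelihood ratio with respect to honest play telescopes to $(Y-a)/\Delta$. This ratio has mean one, so the push stops almost surely. The controller never proposes $a$, so it is either eliminated or completes the task. By (8), the intruder's value is at least

$$
A-\eta\ge f(a)-\eta\ge f(a+\Delta)-\eta'.
$$

The last inequality holds because $f$ is concave and $f(0)=0$.

*Case 2: $A<f(a)$.* The intruder waits. If $Y>a$, then an honest controller is eliminated or the task is completed. The continuation value is then at least $g(Y)-\eta$.

If $Y=a$ and the proposal is accepted, the continuation value is at least $f(a)-\eta'$ by the second induction. If $Y=a$ and the controller is eliminated, it is at least $g(a)-\eta\ge f(a)-\eta'$, by Lemma 2 with $y=a$.

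Applying Lemma 2 at $y=Y$, the intruder's value is therefore at least

$$
\begin{aligned}
f(a)-\eta'+\mathbb E\big[(g(Y)-f(a))\mathbf 1\{Y>a\}\big]
&\ge f(a)-\eta'+\Delta\big(f'(a)-\kappa(A-f(a))\big)\\
&\ge f(a)+\Delta f'(a)-\eta'\\
&\ge f(a+\Delta)-\eta'.
\end{aligned}
$$

Since $\eta'=o(1)$, this proves (7). Taking $j=c$ and $k=b+1$, and using the continuity of $\Psi_{c,b+1}$, proves the theorem. $\square$

### 9.3 Bounds for Repeated Missions

*Proof of Theorem 3.* Call a mission *clean* if none of its transitions triggers an elimination. We apply Theorem 1 to the task of completing $s$ clean missions.

During mission $j$, let $S$ count the earlier missions that were clean and completed. Let $z=0$ if mission $j$ has already triggered an elimination. Otherwise, let $z$ be the conditional reference probability of completing mission $j$. With independent summands, define

$$
V=\Pr\big(S+\mathrm{Bernoulli}(z)+\mathrm{Binomial}(m-j,\varepsilon_0)\ge s\big).
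$$

Let $v$ be the same expression after the transition, assuming that the agent is kept.

Condition (R1) holds by the choice of $s$, and (R2) holds because $V$ is affine in $z$. An elimination sets $z$ to $0$, and a new mission starts with $z\le\varepsilon_0$. Neither increases $V$, so (R3) holds.

Unless the supervisor fails, fewer than $s$ clean missions are completed and at most $b+c$ missions are not clean. This proves the first claim.

*Part (a).* Take $s=\lceil\nu m\rceil-b-c$, so that $s/m\to\nu$. The Chernoff bound allows

$$
\varepsilon=\exp\big(-(\tau\,\mathrm{kl}(\nu\|\varepsilon_0)+o(1))\,c\log c\big).
$$

For each fixed $\lambda>0$, we have $G_r(\lambda)\ge e^{-\lambda}(\lambda/r)^r=\exp(-(1+o(1))c\log c)$. This exceeds $\varepsilon$ for large $c$. Hence, $G_r^{-1}(\varepsilon)\to0$, and $\Psi_{c,b+1}(\varepsilon)\to0$.

*Part (b).* Choose $\nu'\in(\nu,1)$ with $\tau\,\mathrm{kl}(\nu'\|\varepsilon_0)<1$. Then choose $\eta>0$ with $(1-\eta)\nu'>(1+\eta)\nu$.

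Use $n=\lceil(1+\eta)c\rceil$ roles, and assign $\ell=\lfloor m/n\rfloor$ missions to each. In a mission, only the assigned role can reach its target. Its agent chooses whether to do so, and the reference policy does so with probability $\varepsilon_0$. The leftover missions cannot be completed.

Draw each initial agent's $\ell$ intended outcomes in advance. Call the agent *lucky* if at least $\nu'\ell$ of them are successes. By the standard binomial tail estimate, an honest agent is lucky with probability

$$
p=\exp\big(-(1+o(1))\,\ell\,\mathrm{kl}(\nu'\|\varepsilon_0)\big).
$$

Our choice of $\nu'$ gives $(n-c)p\to\infty$.

Choose the team uniformly among the $c$-subsets of the initial agents. Each member independently draws its outcomes from the reference distribution conditioned on being lucky. The number $L$ of lucky honest initial agents is binomial with mean $(n-c)p$, so it tends to infinity in probability.

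Condition on all intended outcomes, all draws of replacements, and the supervisor's randomness. These data determine the run. Given them, the team is uniform among the $c$-subsets of the $c+L$ lucky agents. We may assume that the run has finitely many eliminations, since the supervisor fails otherwise.

If at least $(1-\eta)c$ lucky agents survive, they complete at least $(1-\eta)c\nu'\ell\ge\nu m$ missions for large $c$. Otherwise, the supervisor eliminates at least a fraction $\eta$ of the lucky agents. The number of honest agents among these is hypergeometric, with mean at least $\eta L$ and variance at most its mean. By Chebyshev's inequality, it exceeds $b$ with probability $1-o(1)$.

The supervisor thus fails with probability $1-o(1)$ on average over teams, and hence against some fixed team. $\square$
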